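\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\mustar}{\mu^\star}
\newcommand{\astar}{a^\star}
\newcommand{\alg}{kl-UCB$^{++}$}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{A short proof that \alg{} is minimax and asymptotically optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of M\'enard and Garivier that the \alg{} algorithm is both minimax optimal and asymptotically optimal for exponential-family bandits with bounded variance. The peeling argument is replaced by one application of Ville's inequality to an explicit mixture of likelihood ratios. The algorithm and the assumptions are unchanged, and the constant in the minimax bound drops from $76$ to $16$.
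\end{abstract}

\section{Introduction}

A strategy for a $K$-armed stochastic bandit with horizon $T$ can be compared with two lower bounds. The first, due to \citet{LR85}, concerns a fixed problem and grows like $\log T$; a strategy that attains it with the exact constant is \emph{asymptotically optimal}. The second, due to \citet{ACFS02}, concerns the worst problem for the given horizon and has order $\sqrt{KT}$; a strategy that attains this order is \emph{minimax optimal}. The kl-UCB algorithm \citep{GC11,CGMMS13} has the first property, and MOSS \citep{AB09} has the second. \citet{MG17} combined them into \alg{} and proved that it has both. Other strategies with both properties were later given by \citet{Lat18}, \citet{GHMS22} and \citet{JXXA22}.

The hard part of the analysis is to show that the index of an optimal arm rarely falls far below its mean. Boundary-crossing problems of this type go back to \citet{Lai88}; see also \citet{Mai17}. The usual tool is peeling: the sample sizes are grouped in geometric blocks of ratio $\beta$, and a maximal inequality is applied on each block, which divides the exponent by $\beta$. When the exploration rate is doubled, one can take $\beta=2$ and the argument is short. This is Lemma~9.3 of \citet{LS20} for sub-Gaussian rewards, of which \citet{ZBZC26} give a Bernstein version. The index of \alg{} has no such slack. \citet{MG17} therefore split the sample sizes at a threshold depending on the size of the deviation, peel below it with a ratio that tends to one at a tuned speed, and simplify the resulting estimate in a different way for each of their two bounds.

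Two later simplifications are close to our subject. \citet{GHMS22} streamline the analysis of MOSS so that peeling is used only once, and apply it to a strategy that switches to the MOSS index. \citet{Hon19} gives a short proof of asymptotic optimality for KL-UCB$^+$ with Bernoulli rewards, without a minimax bound. Neither covers the theorem considered here.

\paragraph{Contributions.}
We prove both bounds of \citet{MG17}, with smaller constants, without peeling or splitting the sample sizes of the optimal arm. The idea is to label each alternative mean by its divergence $s$ from the true mean, and to integrate the corresponding likelihood ratios against $\mathrm{d}s/\max(s,\varepsilon)^2$. This gives a martingale with expectation at most $2/\varepsilon$. Whenever the index is too low, \emph{at any sample size}, the martingale is at least $T/(4K)$. Ville's inequality then gives a tail bound (Proposition~\ref{prop:key}), which we integrate for the minimax result and evaluate at one point for the asymptotic result.

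Integrating likelihood ratios is the classical method of mixtures \citep{Vil39,Rob70}. It was developed for exponential families by \citet{Lai76} and \citet{KK21}, and used in regret analysis by \citet{APS11}, among others. What is new, to our knowledge, is this choice of mixture and the observation that it matches the exploration function of \alg{}. The remaining steps are known, and we prove them for completeness. The variable $Z$ of Section~\ref{sec:minimax} is used as in \citet[Chapter~9]{LS20}. The regret decomposition and the treatment of its second term follow \citet{BL13} and \citet{GHMS22}. The counting argument of Section~\ref{sec:asymptotic} is the standard one for kl-UCB, also used by \citet{MG17}.

Section~\ref{sec:setting} fixes the notation, and Section~\ref{sec:algorithm} states the two theorems. Sections~\ref{sec:minimax} and~\ref{sec:asymptotic} prove them, with the help of two elementary lemmas from Appendix~\ref{app:lemmas}. Section~\ref{sec:conclusion} comments on the scope of the argument.

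\section{Notation and Setting}\label{sec:setting}

\paragraph{Exponential families.}
The reward laws have densities $r\mapsto\exp(r\theta-b(\theta))$ with respect to a common measure on $\R$, where $\theta$ ranges over the natural parameter space $\Theta$, an open interval. The mean $b'(\theta)$ increases with $\theta$ and ranges over an open interval $I$, whose closure contains the rewards almost surely. For $x\in I$, let $\theta_x$ and $v(x)=b''(\theta_x)>0$ be the parameter and the variance of the law with mean $x$. As in \citet{MG17}, we assume that $v\leq V$ on $I$, and we call $\mathcal F$ the set of bandit problems whose arms belong to the family and have means in a fixed interval $[\mu^-,\mu^+]\subset I$.

The Kullback--Leibler divergence between the laws with means $x$ and $y$ is
\[
\kl(x,y)=(\theta_x-\theta_y)x-b(\theta_x)+b(\theta_y)=\int_x^y\frac{z-x}{v(z)}\dd z\,,
\]
where the second equality follows by differentiating in $y$. The integral also gives the usual extension by continuity to the case where $x$ is an endpoint of $I$. It shows that $\kl(x,y)$ increases when either argument moves away from the other, and that
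\begin{equation}\label{eq:pinsker}
\kl(x,y)\geq\frac{(x-y)^2}{2V}\,.
\end{equation}

\paragraph{Regret.}
There are $K\geq2$ arms. Arm $a$ carries an i.i.d.\ sequence of rewards with mean $\mu_a$, revealed one at a time as the arm is drawn, and $\hmu_{a,n}$ is the average of the first $n$ terms. Fix an arm $\astar$ with the largest mean $\mustar$, and put $\Delta_a=\mustar-\mu_a$. Write $A_t$ for the arm drawn in round $t$, and $N_a(t)$ for the number of draws of $a$ in the first $t$ rounds. The expected regret is
\[
R_T=\E\Bigg[\sum_{t=1}^T\Delta_{A_t}\Bigg]=\sum_{a=1}^K\Delta_a\,\E\big[N_a(T)\big]\,.
\]
In this setting, asymptotic optimality means that every suboptimal arm $a$ satisfies
\begin{equation}\label{eq:LR}
\limsup_{T\to\infty}\frac{\E[N_a(T)]}{\log T}\leq\frac1{\kl(\mu_a,\mustar)}\,.
\end{equation}

\paragraph{Likelihood ratios.}
For $x\in I$, the likelihood ratio of the mean $x$ against the true mean $\mu_a$, after $n$ rewards of arm $a$, is
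\begin{align*}
L_{a,n}(x)&=\exp\Big(n\big[(\theta_x-\theta_{\mu_a})\hmu_{a,n}-b(\theta_x)+b(\theta_{\mu_a})\big]\Big)\\
&=\exp\Big(n\,\kl(x,\mu_a)+n(\theta_x-\theta_{\mu_a})(\hmu_{a,n}-x)\Big)\,.
\end{align*}
It is a positive martingale in $n$ with expectation one. Since $\theta_x$ increases with $x$,
\begin{equation}\label{eq:ratio}
L_{a,n}(x)\geq e^{n\,\kl(x,\mu_a)}\qquad\text{whenever $x$ lies between $\mu_a$ and $\hmu_{a,n}$.}
\end{equation}
We shall use once the inequality of \citet{Vil39}: if $(W_n)_{n\geq1}$ is a nonnegative supermartingale and $c>0$, then $\P(\exists n\geq 1:\ W_n\geq c)\leq\E[W_1]/c$.

\section{The \alg{} Algorithm}\label{sec:algorithm}

Let $\log_+x=\max(\log x,0)$. The exploration function and the index of \citet{MG17} are
\begin{align*}
g(n)&=\log_+\!\bigg(\frac{T}{Kn}\Big(1+\log_+^2\frac{T}{Kn}\Big)\bigg)\,,\\
U_{a,n}&=\sup\Big\{y\in I:\ \kl(\hmu_{a,n},y)\leq \frac{g(n)}n\Big\}\,.
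\end{align*}
The set can be empty only if $\hmu_{a,n}$ is an endpoint of $I$, and we then take $U_{a,n}=\hmu_{a,n}$. By~\eqref{eq:pinsker},
\begin{equation}\label{eq:index}
\hmu_{a,n}\leq U_{a,n}\leq\hmu_{a,n}+\sqrt{2Vg(n)/n}\,.
\end{equation}

\begin{center}
\fbox{\begin{minipage}{0.85\textwidth}
\textbf{Algorithm \alg{}} with horizon $T\geq K$.
\begin{enumerate}
\item In rounds $1,\dots,K$, draw the $K$ arms in turn.
\item For $t=K,\dots,T-1$, let $A_{t+1}$ be any arm $a$ maximizing $U_{a,N_a(t)}$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}[Minimax optimality]\label{th:minimax}
On every bandit problem in $\mathcal F$, \alg{} satisfies
\[
R_T\leq16\sqrt{VKT}+(\mu^+-\mu^-)K\,.
\]
\end{theorem}

\begin{theorem}[Asymptotic optimality]\label{th:asymptotic}
On every bandit problem in $\mathcal F$, for every suboptimal arm $a$ and every $0<\delta\leq\Delta_a/3$, \alg{} satisfies
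\begin{align}
\E\big[N_a(T)\big]&\leq1+\frac{g(1)}{\kl(\mu_a+\delta,\mustar-\delta)}+\frac{(16K+2)V}{\delta^2}\label{eq:explicit}\\
&\leq\frac{\log T}{\kl(\mu_a+\delta,\mustar-\delta)}+O\bigg(\frac{\log\log T}{\delta^2}\bigg)\,,\label{eq:bigO}
\end{align}
where the implied constant does not depend on $\delta$. In particular, \eqref{eq:LR} holds.
\end{theorem}

These statements contain Theorems~1 and~2 of \citet{MG17}. Their first bound has $76$ in place of $16$. The explicit form of their second bound is~\eqref{eq:explicit} with $(32e^2+4)K$ in place of $16K+2$, under the additional condition $\delta\geq\sqrt{22VK/T}$.

As in their paper, the upper bounds extend to arbitrary rewards in $[0,1]$, with the Bernoulli divergence and $V=1/4$. Indeed, the reward laws enter our proofs only through Proposition~\ref{prop:key} and Lemma~\ref{lem:chernoff}. For an arm with mean in $(0,1)$, the inequality $e^{\lambda r}\leq1-r+re^\lambda$ for $r\in[0,1]$ makes $L_{a,n}(x)$ a supermartingale with expectation at most one, which suffices for both. An arm with mean $0$ or $1$ is deterministic, and both statements are then trivial.

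\section{Proof of Theorem~\ref{th:minimax}}\label{sec:minimax}

\paragraph{Decomposition of the regret.}
Let
\[
Z=\max_{1\leq n\leq T}\big(\mustar-U_{\astar,n}\big)_+
\]
be the largest amount by which the index of $\astar$ underestimates $\mustar$. To each round $t+1>K$, attach the pair $(a,n)$ given by $a=A_{t+1}$ and $n=N_a(t)$. Different rounds have different pairs. Since the arm drawn has the largest index, each of these pairs satisfies
\begin{equation}\label{eq:drawn}
U_{a,n}\geq\mustar-Z\,.
\end{equation}
Hence $\Delta_a\leq Z+\eta+(U_{a,n}-\mu_a-\eta)_+$, where we take $\eta=\sqrt{2VK/T}$. Summing over the rounds gives
\begin{equation}\label{eq:decomposition}
R_T\leq(\mu^+-\mu^-)K+\underbrace{T\,\E[Z]}_{A}+\underbrace{T\eta+\sum_{a=1}^K\sum_{n\geq1}\E\big[(U_{a,n}-\mu_a-\eta)_+\big]}_{B}\,.
\end{equation}

\paragraph{Step 1: Upper-bounding $A$.}
The following estimate is the core of both proofs.

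\begin{proposition}\label{prop:key}
For every $u>0$,
\[
\P(Z\geq u)\leq\frac{16VK}{Tu^2}\,.
\]
\end{proposition}

\begin{proof}
Drop the subscript $\astar$, and let $\varepsilon=u^2/(2V)$. The map $x\mapsto\kl(x,\mustar)$ is a continuous decreasing bijection from $\{x\in I:x<\mustar\}$ onto an interval $(0,\bar s)$, with $\bar s\leq\infty$. Let $s\mapsto x_s$ be its inverse, and define
\[
W_n=\int_0^{\bar s}\frac{L_n(x_s)}{\max(s,\varepsilon)^2}\dd s\,.
\]
By Tonelli's theorem, $(W_n)$ is a nonnegative martingale, and
\[
\E[W_1]\leq\int_0^\infty\frac{\mathrm{d}s}{\max(s,\varepsilon)^2}=\frac2\varepsilon\,.
\]

Suppose that $U_n\leq\mustar-u$ for some $n$. Then $\hmu_n\leq\mustar-u$, so $\kl(\hmu_n,\mustar)\geq\varepsilon$ by~\eqref{eq:pinsker}. Also $\kl(\hmu_n,\mustar)>g(n)/n$, because $\mustar>U_n$. Therefore
\[
d:=\max\big(\varepsilon,\,g(n)/n\big)\leq\kl(\hmu_n,\mustar)\leq\bar s\,.
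\]
For $0<s<d$, the point $x_s$ thus lies between $\hmu_n$ and $\mustar$, and~\eqref{eq:ratio} gives $L_n(x_s)\geq e^{ns}$. Moreover, $\max(s,\varepsilon)\leq d$ for these $s$. It follows that
\begin{equation}\label{eq:key}
W_n\geq\frac1{d^2}\int_0^de^{ns}\dd s=n\,\frac{e^{nd}-1}{(nd)^2}\geq\frac{T}{4K}\,,
\end{equation}
where the last step is the elementary Lemma~\ref{lem:g}, applied with $y=nd\geq g(n)$. By Ville's inequality,
\[
\P(Z\geq u)\leq\P\Big(\exists n\geq1:\ W_n\geq\frac T{4K}\Big)\leq\frac2\varepsilon\cdot\frac{4K}T=\frac{16VK}{Tu^2}\,.\qedhere
\]
\end{proof}

Integrating this bound, we get
\[
A\leq T\int_0^\infty\min\Big(1,\frac{16VK}{Tu^2}\Big)\dd u=8\sqrt{VKT}\,.
\]

\paragraph{Step 2: Upper-bounding $B$.}
By~\eqref{eq:index},
\[
(U_{a,n}-\mu_a-\eta)_+\leq(\hmu_{a,n}-\mu_a-\eta)_++\sqrt{2Vg(n)/n}\,.
\]
For the first summand, the Chernoff bound (Lemma~\ref{lem:chernoff}) gives
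\[
\sum_{n\geq1}\E\big[(\hmu_{a,n}-\mu_a-\eta)_+\big]=\int_\eta^\infty\sum_{n\geq1}\P(\hmu_{a,n}>\mu_a+u)\dd u\leq\frac{2V}\eta\,.
\]
For the second, we use $g(n)\leq2\log_+\big(T/(Kn)\big)$ from Lemma~\ref{lem:g}, bound the sum of a nonincreasing function by its integral, and substitute $x=(T/K)e^{-w^2}$:
\[
\sum_{n\geq1}\sqrt{\frac{2Vg(n)}n}\leq\int_0^{T/K}\!\sqrt{\frac{4V}x\log\frac T{Kx}}\dd x
=4\sqrt{\frac{VT}K}\int_0^\infty w^2e^{-w^2/2}\dd w=\sqrt{\frac{8\pi VT}K}\,.
\]
Summing over the arms and inserting the value of $\eta$,
\[
B\leq T\eta+\frac{2VK}\eta+\sqrt{8\pi VKT}=\sqrt8\,\big(1+\sqrt\pi\big)\sqrt{VKT}\leq8\sqrt{VKT}\,.
\]

\paragraph{Conclusion of the proof.}
The two steps give $A+B\leq16\sqrt{VKT}$ in~\eqref{eq:decomposition}.\qed

\section{Proof of Theorem~\ref{th:asymptotic}}\label{sec:asymptotic}

\paragraph{Decomposition of $\E[N_a(T)]$.}
On the event $\{Z\geq\delta\}$, we bound $N_a(T)$ by $T$. On its complement, \eqref{eq:drawn} shows that an $(n+1)$-th draw of arm $a$, with $n\geq1$, requires $U_{a,n}>\mustar-\delta$. Thus
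\[
\E\big[N_a(T)\big]\leq1+\underbrace{T\,\P(Z\geq\delta)}_{A}+\underbrace{\sum_{n\geq1}\P\big(U_{a,n}>\mustar-\delta\big)}_{B}\,.
\]

\paragraph{Step 1: Upper-bounding $A$.}
Proposition~\ref{prop:key} gives $A\leq16VK/\delta^2$.

\paragraph{Step 2: Upper-bounding $B$.}
Let $\kappa=\kl(\mu_a+\delta,\mustar-\delta)$. Suppose that $U_{a,n}>\mustar-\delta$ and $\hmu_{a,n}\leq\mu_a+\delta$. By the monotonicity of $\kl$ and the definition of the index,
\[
\kappa\leq\kl(\hmu_{a,n},\mustar-\delta)\leq\frac{g(n)}n\leq\frac{g(1)}n\,.
\]
This is possible only for $n\leq g(1)/\kappa$. With Lemma~\ref{lem:chernoff}, we obtain
\[
B\leq\frac{g(1)}\kappa+\sum_{n\geq1}\P(\hmu_{a,n}>\mu_a+\delta)\leq\frac{g(1)}\kappa+\frac{2V}{\delta^2}\,.
\]

\paragraph{Conclusion of the proof.}
Adding the two bounds proves~\eqref{eq:explicit}. Next, $g(1)\leq\log T+\log(1+\log^2T)$. The condition $\delta\leq\Delta_a/3$ gives $1\leq\Delta_a^2/\delta^2$ and, by~\eqref{eq:pinsker}, $\kappa\geq\delta^2/(2V)$. The right-hand side of~\eqref{eq:explicit} is therefore at most
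\[
\frac{\log T}\kappa+\frac{2V\log(1+\log^2T)+(16K+2)V+\Delta_a^2}{\delta^2}\,,
\]
which proves~\eqref{eq:bigO}. Dividing by $\log T$, and letting first $T\to\infty$ and then $\delta\to0$, gives~\eqref{eq:LR}.\qed

\section{Conclusion and Perspectives}\label{sec:conclusion}

Both optimality properties of \alg{} follow from one mixture martingale and the Chernoff bound. Inequality~\eqref{eq:key} also shows why the mixture suits this algorithm. The weight $s^{-2}$ produces a factor $n$, which cancels the factor $1/n$ in $e^{g(n)}$. It costs a factor $(nd)^{-2}$, which the squared logarithm in $e^{g(n)}$ absorbs.

The variance bound enters Proposition~\ref{prop:key} only through the choice of $\varepsilon$. If $\mustar-u\in I$, the same proof with $\varepsilon=\kl(\mustar-u,\mustar)$ gives
\[
\P(Z\geq u)\leq\frac{8K}{T\,\kl(\mustar-u,\mustar)}
\]
with no bound on the variance. This form may be useful for regret bounds that scale with the variance of the optimal arm. We have not studied the version of the algorithm that does not know the horizon.

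\appendix

\section{Two Technical Lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:g}
Let $n\geq1$ and $\ell=\log_+\big(T/(Kn)\big)$. Then $g(n)\leq2\ell$, and every $y>0$ with $y\geq g(n)$ satisfies
\[
\frac{e^y-1}{y^2}\geq\frac T{4Kn}\,.
\]
\end{lemma}

\begin{proof}
The function $\psi(y)=e^y/(1+y^2)$ is nondecreasing, since $\psi'(y)=e^y(1-y)^2/(1+y^2)^2$. In particular $\psi\geq1$ on $[0,\infty)$. This gives both $g(n)=\ell+\log(1+\ell^2)\leq2\ell$ and $e^y-1\geq e^y-\psi(y)=y^2\psi(y)$. Hence
\[
\frac{e^y-1}{y^2}\geq\psi(y)\geq\psi\big(g(n)\big)=\frac{e^\ell(1+\ell^2)}{1+g(n)^2}\geq\frac{e^\ell}4\geq\frac T{4Kn}\,.\qedhere
\]
\end{proof}

\begin{lemma}[Chernoff bound]\label{lem:chernoff}
For every arm $a$ and every $u>0$,
\[
\sum_{n\geq1}\P(\hmu_{a,n}>\mu_a+u)\leq\frac{2V}{u^2}\,.
\]
\end{lemma}

\begin{proof}
If $\mu_a+u\notin I$, all the terms vanish. Otherwise, by~\eqref{eq:ratio} and~\eqref{eq:pinsker}, the event $\hmu_{a,n}>\mu_a+u$ implies $L_{a,n}(\mu_a+u)\geq e^{nu^2/(2V)}$. By Markov's inequality, its probability is at most $e^{-nu^2/(2V)}$. These bounds sum to $1/(e^{u^2/(2V)}-1)\leq2V/u^2$.
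\end{proof}

\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori et~al.(2011)]{APS11}
Y.~Abbasi-Yadkori, D.~P\'al and Cs.~Szepesv\'ari.
Improved algorithms for linear stochastic bandits.
In \emph{Advances in Neural Information Processing Systems}, 2011.

\bibitem[Audibert and Bubeck(2009)]{AB09}
J.-Y.~Audibert and S.~Bubeck.
Minimax policies for adversarial and stochastic bandits.
In \emph{Conference on Learning Theory}, 2009.

\bibitem[Auer et~al.(2002)]{ACFS02}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~E.~Schapire.
The nonstochastic multiarmed bandit problem.
\emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem[Bubeck and Liu(2013)]{BL13}
S.~Bubeck and C.-Y.~Liu.
Prior-free and prior-dependent regret bounds for Thompson sampling.
In \emph{Advances in Neural Information Processing Systems}, 2013.

\bibitem[Capp\'e et~al.(2013)]{CGMMS13}
O.~Capp\'e, A.~Garivier, O.-A.~Maillard, R.~Munos and G.~Stoltz.
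Kullback--Leibler upper confidence bounds for optimal sequential allocation.
\emph{Annals of Statistics}, 41(3):1516--1541, 2013.

\bibitem[Garivier and Capp\'e(2011)]{GC11}
A.~Garivier and O.~Capp\'e.
The KL-UCB algorithm for bounded stochastic bandits and beyond.
In \emph{Conference on Learning Theory}, 2011.

\bibitem[Garivier et~al.(2022)]{GHMS22}
A.~Garivier, H.~Hadiji, P.~M\'enard and G.~Stoltz.
KL-UCB-Switch: optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints.
\emph{Journal of Machine Learning Research}, 23(179):1--66, 2022.

\bibitem[Honda(2019)]{Hon19}
J.~Honda.
A note on KL-UCB+ policy for the stochastic bandit.
arXiv:1903.07839, 2019.

\bibitem[Jin et~al.(2022)]{JXXA22}
T.~Jin, P.~Xu, X.~Xiao and A.~Anandkumar.
Finite-time regret of Thompson sampling algorithms for exponential family multi-armed bandits.
In \emph{Advances in Neural Information Processing Systems}, 2022.

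\bibitem[Kaufmann and Koolen(2021)]{KK21}
E.~Kaufmann and W.~M.~Koolen.
Mixture martingales revisited with applications to sequential tests and confidence intervals.
\emph{Journal of Machine Learning Research}, 22, 2021.

\bibitem[Lai(1976)]{Lai76}
T.~L.~Lai.
On confidence sequences.
\emph{Annals of Statistics}, 4(2):265--280, 1976.

\bibitem[Lai(1988)]{Lai88}
T.~L.~Lai.
Boundary crossing problems for sample means.
\emph{Annals of Probability}, 16(1):375--396, 1988.

\bibitem[Lai and Robbins(1985)]{LR85}
T.~L.~Lai and H.~Robbins.
Asymptotically efficient adaptive allocation rules.
\emph{Advances in Applied Mathematics}, 6(1):4--22, 1985.

\bibitem[Lattimore(2018)]{Lat18}
T.~Lattimore.
Refining the confidence level for optimistic bandit strategies.
\emph{Journal of Machine Learning Research}, 19, 2018.

\bibitem[Lattimore and Szepesv\'ari(2020)]{LS20}
T.~Lattimore and Cs.~Szepesv\'ari.
\emph{Bandit Algorithms}.
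Cambridge University Press, 2020.

\bibitem[Maillard(2017)]{Mai17}
O.-A.~Maillard.
Boundary crossing probabilities for general exponential families.
arXiv:1705.08814, 2017.

\bibitem[M\'enard and Garivier(2017)]{MG17}
P.~M\'enard and A.~Garivier.
A minimax and asymptotically optimal algorithm for stochastic bandits.
In \emph{Algorithmic Learning Theory}, PMLR 76, 2017. arXiv:1702.07211.

\bibitem[Robbins(1970)]{Rob70}
H.~Robbins.
Statistical methods related to the law of the iterated logarithm.
\emph{Annals of Mathematical Statistics}, 41(5):1397--1409, 1970.

\bibitem[Ville(1939)]{Vil39}
J.~Ville.
\emph{\'Etude critique de la notion de collectif}.
Gauthier-Villars, 1939.

\bibitem[Zamir et~al.(2026)]{ZBZC26}
G.~Zamir, V.~Boone, M.~Zurek and Y.~Chen.
Closing the log gap: minimax-optimal regret for episodic RL.
arXiv:2610.40165, 2026.

\end{thebibliography}
\end{document}
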